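\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nt}{N^{\mathrm{tot}}}
\newcommand{\Nf}{\underline{N}}
\newcommand{\dd}{\mathrm{d}}

\title{\LARGE \bf
Fleet Thresholds for Existence and Uniqueness of Pure Dispatching Equilibria in Multi-Regional Ride-Hailing Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper considers the game of Chen and Geroliminis, in which ride-hailing companies divide their fleets among regions under fixed fares, power-law waiting times, and Logit demand with a public transport option. An equilibrium was known to exist only when every company must keep a large fleet in every region. We allow all allocations, taking the steady state with the shortest waits when there are several, and derive two explicit fleet thresholds. A pure Nash equilibrium exists if every fleet exceeds its load under competition by a safety margin. It is the only pure equilibrium if every fleet exceeds its load under monopoly by the same margin. Under the square-root waiting law, the margin grows as demand to the power $2/3$. Duopoly examples show that, in the worst case, the margin for existence is optimal up to a constant factor and the threshold for uniqueness is optimal to first order.
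\end{abstract}

\section{Introduction}
A ride-hailing (RH) company needs vacant vehicles to offer short pickup times. A thin fleet attracts almost no passengers, while a very large one gains little from further vehicles, so regional revenue is not concave in the fleet. Long pickups can also absorb much of the supply, a state known as the wild goose chase~\cite{castillo,xu}. Under competition, a company may therefore prefer to leave a region, and its departure changes the occupancy and waiting times of its rivals. It is then unclear whether any allocation of the fleets is stable.

Fleet competition has been studied in several simpler or related settings. For Tullock-type market shares, uniqueness is known for two companies~\cite{blotto}, and sufficient conditions are known for any number of companies~\cite{lossy}. These results require concave payoffs. Other studies give existence conditions for queueing games between vehicle-sharing providers~\cite{sheldon}, or show that providers with small fleets may partition a market~\cite{ghosh}. The closest work is by Chen and Geroliminis~\cite{heart,source}, whose game combines Logit demand with endogenous waiting times. Theorem~1 of~\cite{source} gives a Restricted Nash Equilibrium (RNE), in which all regional fleets, including those used in deviations, must exceed thresholds that are not computed. It does not exclude profitable withdrawal from a region, and uniqueness is left as an open direction.

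We treat the same game without this restriction, for any number of companies and regions and for company-specific fares and travel times. Where an allocation has several steady states, we use the one with the shortest waits, which agrees with~\cite{source} on the domain considered there. Let $L_i$ be the fleet that company $i$ would keep occupied if all companies offered zero waiting time, and let $\bar L_i$ be the corresponding fleet if its rivals were absent. For an explicit margin $S_i$, Theorem~\ref{thm:main} shows that fleets of at least $L_i+S_i$ guarantee a pure Nash equilibrium, and that fleets of at least $\bar L_i+S_i$ make it the only one. Theorem~\ref{thm:tight} shows that existence can fail above $L_i+\kappa S_i$ for a constant $\kappa>0$, and that uniqueness can fail above $(1-\varepsilon)\bar L_i$ for any $\varepsilon>0$. Under the square-root waiting law, $S_i$ grows as demand to the power $2/3$. This exponent was identified by Besbes, Castro, and Lobel~\cite{besbes} for the capacity of a single platform. Our constants are conservative, and the thresholds do not cover the fleets of a few hundred vehicles simulated in~\cite{source}.

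Section~\ref{sec:model} defines the game for all allocations. Section~\ref{sec:eq} derives the thresholds, and Section~\ref{sec:tight} shows that they are tight. Section~\ref{sec:concl} discusses what remains open. Two technical proofs are in the Appendix.

\section{Static Dispatching Game}
\label{sec:model}

We use the model of~\cite{source}. Company $i\in\{1,\dots,n\}$ owns $\Nt_i$ vehicles and sends $N_i^j\ge0$ of them to region $j$ in a finite set $\mathcal M$. Its vacant fleet $V_i^j$, waiting time $w_i^j$, and demand $D_i^j$ obey
\begin{equation}
\label{eq:model}
\begin{aligned}
N_i^j&=V_i^j+(w_i^j+T_i^j)D_i^j,\qquad w_i^j=\beta^j(V_i^j)^{-c^j},\\
D_i^j&=D^j_{\max}\frac{u_i^j}{u^j_{\mathrm{PT}}+\sum_r u_r^j},\\
u_i^j&=\exp\big(-\theta^j(\lambda_w^jw_i^j+\lambda_T^jT_i^j+\lambda_f^jf_i^j)\big).
\end{aligned}
\end{equation}
Here $T_i^j$ is the travel time, $f_i^j$ the fare per unit time, and $u^j_{\mathrm{PT}}$ the utility of public transport. All parameters are fixed and positive. The square-root law is $c^j=1/2$. An absent company has $w_i^j=\infty$ and no occupied vehicles.

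When only one region is involved, we drop $j$ and write $\bN=(N_1,\dots,N_n)$ for the fleets in that region. Put $\gamma=\theta\lambda_w$ and
\[
x_i=\gamma w_i,\quad t_i=\gamma T_i,\quad q_i=D_i/\gamma,\quad Q=D_{\max}/\gamma .
\]
Let $\sigma_1,\dots,\sigma_n$ be the Logit shares when all companies have zero waiting time, and let $\sigma_0=1-\sum_{i\ge1}\sigma_i>0$. For a state $\bx\in(0,\infty]^n$, with the convention $x_0=0$,
\[
q_r(\bx)=\frac{Q\sigma_re^{-x_r}}{Z(\bx)},\qquad Z(\bx)=\sum_{r=0}^n\sigma_re^{-x_r}\le1 .
\]
We will often use
\begin{equation}
\label{eq:q}
\begin{gathered}
Q\sigma_ie^{-x_i}\le q_i(\bx)\le \frac{Q\sigma_i}{\sigma_0+\sigma_i},\\
q_i(\xi\one)=\frac{Q\sigma_i}{1+\sigma_0(e^\xi-1)} .
\end{gathered}
\end{equation}
The vacant fleet is $V_i=\nu(x_i)$, where $\nu(\xi)=(\gamma\beta/\xi)^{1/c}$. The function $h(\xi)=-\nu'(\xi)=\nu(\xi)/(c\xi)$ is decreasing, and we write $h_i=h(x_i)$. Eq.~\eqref{eq:model} becomes $\bN=\mathbf F(\bx)$, with
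\begin{equation}
F_i(\bx)=\nu(x_i)+(t_i+x_i)q_i(\bx).
\end{equation}
Each $F_i$ is continuous, vanishes at $x_i=\infty$, and is nondecreasing in $x_r$ for $r\ne i$.

The system $\bN=\mathbf F(\bx)$ can have several solutions. To choose one, consider the affordable states and the states without a wild goose chase,
\begin{align*}
\mathcal A(\bN)&=\{\bx\in(0,\infty]^n:\mathbf F(\bx)\le\bN\},\\
\Omega&=\{\bx\in(0,\infty)^n:h_i>q_i\ \ \forall i\}.
\end{align*}
On $\Omega$, set $g_0=q_0$ and, for $i\ge1$,
\begin{equation}
\label{eq:M}
\begin{gathered}
\omega_i=\frac{(t_i+x_i)q_i}{h_i-q_i},\quad g_i=\frac{q_i}{1+\omega_i},\quad G_i=\sum_{r\ge0,\,r\ne i}g_r,\\
M_i=(h_i-q_i)\Big(\frac1{g_i}+\frac1{G_i}\Big).
\end{gathered}
\end{equation}

\begin{lemma}
\label{lem:state}
(a) For every $\bN\ge\mathbf0$, the set $\mathcal A(\bN)$ has a componentwise least element $\bx(\bN)$. It solves $\mathbf F(\bx)=\bN$ and is nonincreasing in $\bN$.

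(b) If $\bx\in\Omega$, then $\bx(\mathbf F(\bx))=\bx$. The set $\mathbf F(\Omega)$ is open. On it, $\bx(\bN)$ is smooth and $\partial q_i/\partial N_i=1/M_i>0$.
\end{lemma}

Appendix~\ref{app:state} contains the proof. Throughout the paper, demand is evaluated at $\bx(\bN)$, the \textbf{shortest-wait steady state}. The domain used in~\cite{source} is $|\partial w_i/\partial V_i|<1/D_{\max}$, that is, $h_i>Q$. It lies in $\Omega$, so by (b) the two definitions of demand agree there.

\section{Existence and Uniqueness of Nash Equilibrium}
\label{sec:eq}

With $R_i^j=f_i^jt_i^j$, company $i$ maximizes
\[
p_i=\sum_jf_i^jT_i^jD_i^j=\sum_jR_i^jq_i^j
\]
over $\mathcal X_i=\{(N_i^j)_j: N_i^j\ge0,\ \sum_jN_i^j\le\Nt_i\}$. A Nash equilibrium (NE) always means a pure equilibrium on these full sets. It is strict if every unilateral change lowers the payoff of the deviating company.

\subsection{Fleet Thresholds}

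The \textbf{competitive load} and the \textbf{monopoly load} of company $i$ are $L_i=\sum_j\ell_i^j$ and $\bar L_i=\sum_j\bar\ell_i^j$, where in each region
\[
\ell_i=T_iD_{\max}\sigma_i,\qquad \bar\ell_i=T_iD_{\max}\frac{\sigma_i}{\sigma_0+\sigma_i}\ge\ell_i .
\]
In each region, let $\sigma=\min_{0\le r\le n}\sigma_r\le1/2$, $\tau=1+\max_it_i$, $\Pi_i=\gamma\beta f_iT_iD_{\max}$, and
\begin{align*}
\bar V&=\max\Big\{(20\gamma\beta)^{\frac1c},\ \big(20(1+c)\tau\beta D_{\max}\big)^{\frac1{1+c}}\Big\},\\
\hat V&=(4/\sigma)^{\max\{1,1/c\}}\,\bar V .
\end{align*}
The \textbf{safety margin} $S_i$ is defined by
\begin{equation}
\label{eq:S}
\begin{gathered}
\bar\mu_i=\min_j\frac{\sigma^j\min\{1,c^j\}\,\Pi_i^j}{4(\hat V^j)^{1+c^j}},\\
\tilde V_i^j=\Big(\frac{2c^j\Pi_i^j}{\bar\mu_i}\Big)^{\frac1{1+c^j}},\qquad S_i=2\sum_j\tilde V_i^j .
\end{gathered}
\end{equation}
The number $\bar\mu_i$ will bound the opportunity cost of a vehicle. It is nondecreasing in each $D^j_{\max}$. Hence, if all $D^j_{\max}\ge D_0>0$, then
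\begin{equation}
\label{eq:growth}
S_i\le K\sum_j(D^j_{\max})^{1/(1+c^j)},
\end{equation}
where $K$ depends only on $D_0$ and on the parameters other than demand. The loads, in contrast, are linear in demand.

Let $\bar x,\hat x,\tilde x_i$ be the points at which $\nu$ equals $\bar V,\hat V,\tilde V_i$. For $V=\nu(\xi)$ we have $Q\xi=\beta D_{\max}V^{-c}$ and $R_iQ/h(\xi)=c\Pi_iV^{-1-c}$. The definitions therefore give
\begin{gather}
\bar x\le\tfrac1{20},\qquad 20\tau Q\bar x\le\bar V,\label{eq:c1}\\
h(\xi)\ge20\tau Q\,\bar x/\xi\qquad(0<\xi\le\bar x),\label{eq:c2}\\
\tilde x_i\le\hat x\le\sigma\bar x/4,\qquad \tilde V_i\ge\hat V\ge4\bar V/\sigma,\label{eq:c3}\\
\bar\mu_i=\frac{2R_iQ}{h(\tilde x_i)}\le\frac{\sigma R_iQ}{4}\min\Big\{\frac1{h(\hat x)},\frac{\hat x}{\hat V}\Big\}.\label{eq:c4}
\end{gather}

\subsection{States with Short Waiting Times}

By Eq.~\eqref{eq:c2}, the box $\mathcal B=(0,\bar x]^n$ lies in $\Omega$. On $\mathcal B$ we have $Z\ge e^{-\bar x}$, and so
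\begin{equation}
\label{eq:qbox}
Q\sigma_i-Q\bar x\le q_i\le Q\sigma_i+2Q\bar x .
\end{equation}
In the coordinates $y_i=\ln h_i$, the box is convex, and both $M_i$ and $N_i=F_i$ depend mainly on $y_i$. The next lemma makes this precise and is proved in Appendix~\ref{app:local}.

\begin{lemma}
\label{lem:local}
At any $\bx\in\mathcal B$, consider a variation with $|\dd y_r|\le\delta$ for $r=1,\dots,n$. Then:

(a) $h_i/(2Q)\le M_i\le3h_i/(\sigma Q)$;

(b) $|\dd\ln M_i-\dd y_i|\le\delta/3$;

(c) $\dd y_i>\delta/19$ implies $\dd N_i>0$.

\noindent Moreover, (d) $\partial^2q_i/\partial N_i^2<0$ at $\bN=\mathbf F(\bx)$.
\end{lemma}

Define the regional floor $\Nf_i=\ell_i+3\bar V/\sigma$, and put $\xi^+=\bar x+2\bar V/(\sigma Q)$. For $\xi\in[\bar x,\xi^+]$, Eqs.~\eqref{eq:q} and~\eqref{eq:c1} give
\begin{equation}
\label{eq:floor}
F_r(\xi\one)\le\bar V+\ell_r+Q\bar x+2\bar V/\sigma\le\Nf_r .
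\end{equation}
In particular, $\bx(\bN)\in\mathcal B$ whenever all companies meet their floors. If only the rivals of $i$ are known to meet them, then $\bx=\bx(\bN)$ still satisfies
\begin{equation}
\label{eq:shield}
x_i\le\xi\ \Longrightarrow\ \bx\le\xi\one\qquad(\bar x\le\xi\le\xi^+).
\end{equation}
To see this, let $\bx'$ be the componentwise minimum of $\bx$ and $\xi\one$. If $x_r\le\xi$, then $F_r(\bx')\le F_r(\bx)=N_r$. Otherwise $r\ne i$, and $F_r(\bx')\le F_r(\xi\one)\le N_r$. Thus $\bx'\in\mathcal A(\bN)$, which gives $\bx\le\bx'$.

\subsection{Large Deviations in Fleet Allocation}

Outside $\mathcal B$, we can rely on neither concavity nor continuity of the payoffs, so we compare steady states directly. A prime denotes the steady state after $N_i$ is changed to $N_i'$ with the rival fleets fixed. The first comparison shows that vehicles held well above the monopoly load earn little.

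\begin{lemma}
\label{lem:withdraw}
For arbitrary rival fleets and $N_i\ge N_i'\ge\bar\ell_i+2\tilde V_i$,
\[
R_i(q_i-q_i')\le\bar\mu_i(N_i-N_i').
\]
\end{lemma}

\begin{proof}
The state with $i$th entry $\tilde x_i$ and all other entries infinite has $F_i\le\tilde V_i+Q\tilde x_i+\bar\ell_i\le N_i'$, so it is affordable. Lemma~\ref{lem:state}(a) gives $x_i'\le\tilde x_i$ and $\bx\le\bx'$. Put $\eta=x_i'-x_i\ge0$. Since $Z(\bx')\le Z(\bx)$, we have $q_i'\ge e^{-\eta}q_i$, and hence $q_i-q_i'\le Q\eta$. We may assume $q_i>q_i'$. Then
\begin{align*}
N_i-N_i'&=\nu(x_i)-\nu(x_i')-\eta q_i'+(t_i+x_i)(q_i-q_i')\\
&\ge(h(\tilde x_i)-Q)\eta\ \ge\ h(\tilde x_i)\eta/2 .
\end{align*}
The equality in Eq.~\eqref{eq:c4} completes the proof.
\end{proof}

The second comparison shows when a company with a long wait can earn more than $\bar\mu_i$ per added vehicle.

\begin{lemma}
\label{lem:recover}
Let $\bx=\bx(\bN)$ have $x_i>\bar x$, possibly $x_i=\infty$. Suppose that (a) $x_i=\max_rx_r$, or (b) $N_r\ge\Nf_r$ for all $r\ne i$. Then there is $N_i'$ with $N_i<N_i'\le\bar\ell_i+2\tilde V_i$ such that $x_i'\le\hat x$ and
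\[
R_i(q_i'-q_i)>\bar\mu_i(N_i'-N_i).
\]
\end{lemma}

\begin{proof}
\emph{Lost demand.} We first show $q_i\le\bar q:=q_i(\bar x\one)$. In case (a), $q_i\le q_i(x_i\one)\le\bar q$. In case (b) with $x_i\le\xi^+$, Eq.~\eqref{eq:shield} with $\xi=x_i$ shows that (a) holds too. In case (b) with $x_i>\xi^+$, the state $\bar x\one$ is not affordable, and by Eq.~\eqref{eq:floor} only the constraint of $i$ can fail there. Since $\bar q\ge\sigma Q/2$,
\[
(t_i+\xi^+)q_i\le N_i<\bar V+(t_i+\bar x)\bar q\le(t_i+\xi^+)\bar q .
\]
Thus $q_i\le\bar q$ in all cases. By Eqs.~\eqref{eq:q} and~\eqref{eq:c3},
\begin{equation}
\label{eq:deficit}
\Delta:=Q\sigma_i-q_i\ge Q\sigma_i\frac{\sigma\bar x}{1+\sigma\bar x}\ge3Q\sigma_i\hat x .
\end{equation}

\emph{The deviation.} Define $\bx^\circ$ by $x_i^\circ=\hat x$ and, for $r\ne i$, by $x_r^\circ=x_r$ in case (a) and $x_r^\circ=\bar x$ in case (b). Set
\[
N_i'=F_i(\bx^\circ)\le\hat V+Q\hat x+\bar\ell_i\le\bar\ell_i+2\tilde V_i .
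\]
The state $\bx^\circ$ arises from $\bx$ or $\bar x\one$ by lowering the $i$th entry, so it satisfies the constraints of the rivals. Therefore $x_i'\le\hat x<x_i$, which forces $N_i'>N_i$. By Eq.~\eqref{eq:q},
\begin{equation}
\label{eq:gain}
q_i'-q_i\ge\Delta-Q\sigma_i\hat x .
\end{equation}

\emph{Its cost.} In case (a), put $E=1-e^{-x_i}$ and $Z=Z(\bx)$. Then $Z\ge1-(1-\sigma_0)E$ and $Z(\bx^\circ)\ge Z$, so
\[
q_i(\bx^\circ)-q_i\le\frac{Q\sigma_iE}{Z}\le\frac{Q\sigma_i(Z-1+E)}{\sigma_0Z}=\frac{\Delta}{\sigma_0}.
\]
In case (b), Eq.~\eqref{eq:qbox} gives $q_i(\bx^\circ)-q_i\le\Delta+2Q\bar x$. In both cases, $N_i\ge t_iq_i$ and Eq.~\eqref{eq:c1} yield
\begin{align*}
N_i'-N_i&\le\hat V+Q\hat x+t_i(\Delta/\sigma+2Q\bar x)\\
&\le1.1\hat V+t_i\Delta/\sigma .
\end{align*}
Eqs.~\eqref{eq:c2} and~\eqref{eq:c4} give $\bar\mu_it_i\le\sigma R_i/80$ and $\bar\mu_i\hat V\le R_iQ\sigma_i\hat x/4$. Hence
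\[
\bar\mu_i(N_i'-N_i)\le R_i(0.3\,Q\sigma_i\hat x+\Delta/80).
\]
By Eq.~\eqref{eq:deficit}, the right side is less than $R_i\Delta/3$. By Eqs.~\eqref{eq:deficit} and~\eqref{eq:gain}, $R_i(q_i'-q_i)\ge2R_i\Delta/3$.
\end{proof}

\begin{lemma}
\label{lem:lagr}
Let $N_r\ge\Nf_r$ for all $r\ne i$, and let $0<\mu\le\bar\mu_i$. Then $\mathcal L(N_i)=R_iq_i-\mu N_i$ has a unique maximizer on $[0,\infty)$. It exceeds $\Nf_i$, has its state in $\mathcal B$, and satisfies $R_i/M_i=\mu$.
\end{lemma}

\begin{proof}
The set $I=\{N_i:x_i(\bN)\le\bar x\}$ is an interval containing $[\Nf_i,\infty)$. On $I$ the state lies in $\mathcal B$ by Eq.~\eqref{eq:shield}, so $\mathcal L$ is strictly concave there. At $N_i=\Nf_i$, Eq.~\eqref{eq:qbox} gives
\[
\nu(x_i)\le\Nf_i-t_iq_i\le3\bar V/\sigma+t_iQ\bar x\le\hat V .
\]
Thus $h_i\le h(\hat x)$ at this point. Lemma~\ref{lem:local}(a) and Eq.~\eqref{eq:c4} then give $R_i/M_i>\bar\mu_i$, so $\mathcal L'(\Nf_i)>0$. Since $\mathcal L\to-\infty$ as $N_i\to\infty$, it has a unique maximizer on $I$, which is a stationary point above $\Nf_i$. By case (b) of Lemma~\ref{lem:recover}, every point outside $I$ is strictly worse than some point of $I$.
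\end{proof}

We can now state the main result. Following~\cite{source}, an RNE is an equilibrium of the game in which $\mathcal X_i$ is replaced by
\[
\mathcal X_{i,\mathrm{ac}}=\{(N_i^j)_j\in\mathcal X_i:N_i^j\ge\Nf_i^j\ \ \forall j\}.
\]
Part (i) below is Theorem~1 of~\cite{source} with explicit floors. Parts (ii) and (iii) concern the unrestricted game.

\begin{theorem}
\label{thm:main}
Consider the market~\eqref{eq:model} with positive parameters, evaluated at the shortest-wait steady state.

(i) If $\Nt_i\ge\sum_j\Nf_i^j$ for all $i$, there is an RNE.

(ii) If $\Nt_i\ge L_i+S_i$ for all $i$, the RNE is unique and is a strict NE of the unrestricted game. It is the only NE with $V_i^j\ge\bar V^j$ for all $i,j$.

(iii) If $\Nt_i\ge\bar L_i+S_i$ for all $i$, the unrestricted game has exactly one NE.
\end{theorem}

\begin{proof}
(i) The sets $\mathcal X_{i,\mathrm{ac}}$ are nonempty, compact, and convex. On their product all regional states lie in the boxes $\mathcal B^j$. By Lemmas~\ref{lem:state}(b) and~\ref{lem:local}(d), each payoff is jointly continuous and concave in the company's own allocation. Every game with these properties has an equilibrium~\cite[Thm.~1]{rosen}.

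(ii) Since $\Nf_i^j<\ell_i^j+2\tilde V_i^j$, part (i) applies. Fix any RNE and a company $i$. Its marginal revenues are positive, so it uses its whole fleet. By the Karush--Kuhn--Tucker conditions and concavity, there is $\mu>0$ such that each $N_i^j$ maximizes $R_i^jq_i^j-\mu N_i^j$ on $[\Nf_i^j,\infty)$.

In some region, $N_i\ge\ell_i+2\tilde V_i$, so the floor is inactive. There Eq.~\eqref{eq:qbox} gives
\[
\nu(x_i)=N_i-(t_i+x_i)q_i\ge2\tilde V_i-2\tau Q\bar x\ge\tilde V_i .
\]
Consequently $\mu=R_i/M_i\le2R_iQ/h(\tilde x_i)=\bar\mu_i$. By Lemma~\ref{lem:lagr}, each $N_i^j$ is then the unique maximizer of $R_i^jq_i^j-\mu N_i^j$ on all of $[0,\infty)$. We sum over regions, as in Everett's multiplier argument~\cite{everett}. Any other allocation $(N_i'^j)_j\in\mathcal X_i$ earns
\[
p_i'<p_i+\mu\Big(\sum_jN_i'^j-\Nt_i\Big)\le p_i .
\]
So every RNE is a strict NE with all states in the boxes.

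It remains to show that at most one NE has all states in the boxes. We use a maximum-norm argument in the spirit of diagonal dominance~\cite{gabay}. At such an NE all allocations are positive, and payoffs are smooth nearby with positive marginal revenues. Hence all fleets are fully used, and $R_i^j/M_i^j$ does not depend on $j$.

Suppose there are two such equilibria, and write $[\,\cdot\,]$ for the difference between their values. Then $[\ln M_i^j]=\Lambda_i$ does not depend on $j$. Let $\delta=\max_{i,j}|[y_i^j]|>0$. After exchanging the equilibria if needed, $[y_i^{j_0}]=\delta$ for some $i,j_0$. In every region, join the two states by a segment in the $y$ coordinates. Integrating Lemma~\ref{lem:local}(b) gives
\[
|\Lambda_i-[y_i^j]|\le\delta/3\qquad\forall j .
\]
Thus $\Lambda_i\ge2\delta/3$, and $[y_i^j]\ge\delta/3$ for every $j$. Integrating Lemma~\ref{lem:local}(c) gives $[N_i^j]>0$ for every $j$. This contradicts $\sum_j[N_i^j]=0$.

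(iii) By (ii), it suffices to show that every NE has all states in the boxes. Suppose this fails in region $j$, and let $i$ have the longest wait there. Case (a) of Lemma~\ref{lem:recover} gives $\eta>0$ such that $N_i^j+\eta\le\bar\ell_i^j+2\tilde V_i^j$ and adding $\eta$ vehicles in $j$ earns more than $\bar\mu_i\eta$. The fleet condition implies
\[
N_i^j+\eta+\sum_{l\ne j}\min\{N_i^l,\ \bar\ell_i^l+2\tilde V_i^l\}\le\Nt_i .
\]
The $\eta$ vehicles can therefore be taken from the undeployed fleet and from holdings above $\bar\ell_i^l+2\tilde V_i^l$ in other regions. By Lemma~\ref{lem:withdraw}, this loses at most $\bar\mu_i\eta$. The deviation is profitable, a contradiction.
\end{proof}

For example, let $c^j=1/2$ and multiply all maximum demands by a factor $\zeta\to\infty$. Both loads are then proportional to $\zeta$, while $S_i=O(\zeta^{2/3})$ by Eq.~\eqref{eq:growth}.

\section{Tightness Results}
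\label{sec:tight}

We now construct duopolies in which the conclusions of Theorem~\ref{thm:main} fail close to its thresholds.

\begin{theorem}
\label{thm:tight}
Fix $c>0$. The following markets have two companies and $c^j=c$ in all regions.

(i) There are a constant $\kappa=\kappa(c)>0$ and three-region markets with arbitrarily small $S_1/L_1$ such that
\[
\Nt_1\ge L_1+\kappa S_1,\qquad \Nt_2\ge\bar L_2+S_2,
\]
and no NE exists. In these markets an RNE exists, and every allocation has a unique steady state.

(ii) For every $\varepsilon\in(0,1/2]$ there are two-region markets with at least two NE such that, for both companies, $L_i\le\varepsilon\bar L_i$, the ratio $S_i/L_i$ is arbitrarily small, and
\[
\Nt_i\ge\max\{(1-\varepsilon)\bar L_i,\ L_i+S_i\}.
\]
\end{theorem}

Thus a margin $o(S_i)$ cannot guarantee existence in all markets, and $\bar L_i$ in Theorem~\ref{thm:main}(iii) cannot be multiplied by any constant below one. The next two subsections prove the two parts. In both, $\theta=\lambda_w=\lambda_T=\lambda_f=\beta=1$, so that $Q=D_{\max}$.

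\subsection{Nonexistence above the Competitive Load}

Take a center $A$ and two suburbs $B,C$, with $Q^B=Q^C$ small and $Q^A$ large. How small and how large depends only on $c$. In all regions let $T_1=T_2=5$, $f_1=1+\ln6$, and $f_2=1$, and choose $u_{\mathrm{PT}}$ so that
\[
(\sigma_0,\sigma_1,\sigma_2)=(2,1,6)/9 .
\]
We will choose $\Nt_1$ so that Company~1 serves exactly one suburb. Like the favorite in a contest~\cite{dixit}, Company~2 responds by reinforcing that suburb. Company~1 then prefers the other one.

\emph{Step 1: regularity.} In one region, treat $s=-\ln Z$ as a free parameter, so that $q_r=Q\sigma_re^{s-x_r}$. For fixed $s$, the function $\nu(x_r)+(5+x_r)q_r$ decreases strictly from $\infty$ to $0$ in $x_r$. Equating it to $N_r$ defines $q_r$ as a continuous function of $s$ and $N_r\in[0,\infty]$, strictly increasing in $N_r$. Here $N_r=\infty$ means $x_r=0$. For $0<N_r<\infty$,
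\begin{equation}
\label{eq:dqds}
\frac{\partial q_r}{\partial s}=\frac{q_r(h_r-q_r)}{h_r+(4+x_r)q_r}\ge-\frac{q_r}4 ,
\end{equation}
and the lower bound also holds for $N_r\in\{0,\infty\}$. Since $\partial q_0/\partial s=q_0$ and $q_1+q_2\le3.5q_0$, each of $q_0+q_1$, $q_0+q_2$, and $q_0+q_1+q_2$ increases strictly in $s$.

The equation $q_0+q_1+q_2=Q$ therefore has a unique root $s\in[0,-\ln\sigma_0]$, and this root is continuous and strictly decreasing in each fleet. So the steady state is unique. The resulting demand $q_i(N_1,N_2)$ is continuous on $[0,\infty]^2$. It increases strictly in $N_i$, because it equals $Q-q_0-q_r$ with $r\ne i$.

In a suburb, $q_r\le3Q^Be^{-x_r}$. For small $Q^B$ we thus have $(6+x_r)q_r\le h_r/4$ at every finite $x_r$. Then $h_r>q_r$, $\omega_r\le1/3$, and $g_r\ge3q_r/4$. In particular, the derivative in Eq.~\eqref{eq:dqds} is positive. Hence suburban demand $q_1(N_1,N_2)$ decreases strictly in $N_2$ when $0<N_1<\infty$.

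\emph{Step 2: the fleet of Company 1.} Put $\psi^j(N)=R_1q_1^j(N,\infty)$. Since $\nu(x_1)\le N_1$, in a suburb
\begin{equation}
\label{eq:flat}
q_1(N_1,N_2)\le Q^B\exp(-N_1^{-c}).
\end{equation}
So $\psi^B(N)/N$ tends to zero as $N\to0$ and as $N\to\infty$. Let $\mu>0$ be its maximum and $N^*>0$ its smallest maximizer. By Eq.~\eqref{eq:flat}, $\mu\le K_1Q^B$. Here and below, $K_1,K_2,K_3$ are positive constants depending only on $c$.

With $N_2=\infty$, the center is a one-company, one-region market with outside share $8/9$. For large $Q^A$, its constant $\bar\mu_1$ in Eq.~\eqref{eq:S} does not depend on $Q^A$, and it exceeds $\mu$ for small $Q^B$. By Lemma~\ref{lem:lagr}, $\psi^A(N)-\mu N$ has a unique maximizer $N^\circ$, at which $R_1/M_1=\mu$. Let $V^\circ\ge\bar V^A\ge1$ be the vacant fleet there. Lemma~\ref{lem:local}(a) and Eqs.~\eqref{eq:c1} and~\eqref{eq:qbox} give
\[
V^\circ\ge K_2(Q^A/Q^B)^{\frac1{1+c}},\qquad N^\circ\ge\ell_1^A+0.95V^\circ .
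\]
Set $\Nt_1=N^\circ+N^*$. Since $L_1=\ell_1^A+10Q^B/9$, we obtain $\Nt_1\ge L_1+V^\circ/2$ for $Q^B\le1/3$.

In the three-region duopoly with small $Q^B$, the minimum in Eq.~\eqref{eq:S} is attained in the suburbs and is a constant multiple of $Q^B$. Hence $S_1\le K_3(Q^A/Q^B)^{1/(1+c)}$. It follows that $\Nt_1\ge L_1+\kappa S_1$ with $\kappa=K_2/(2K_3)$, and that $S_1/L_1\to0$ as $Q^A\to\infty$ with $Q^B$ fixed. For small $Q^B$ we also have $V^\circ/2\ge81\bar V^A\ge\sum_j3\bar V^j/\sigma$. So Theorem~\ref{thm:main}(i) gives an RNE once $\Nt_2$ is large.

Every allocation in $\mathcal X_1$ satisfies
\[
\sum_j\psi^j(N_1^j)\le\psi^A(N^\circ)-\mu N^\circ+\mu\Nt_1 .
\]
Equality requires that the fleet be fully used, that $N_1^A=N^\circ$, and that each suburban fleet be zero or at least $N^*$. The maximizers of the left side are therefore exactly $(N^\circ,N^*,0)$ and $(N^\circ,0,N^*)$.

\emph{Step 3: no NE for large $\Nt_2$.} Fix the data above, and suppose NE exist along a sequence $\Nt_2\to\infty$. Pass to a subsequence on which all allocations converge in $[0,\infty]$. Company~2 could split its fleet equally. By the continuity and strict monotonicity in Step~1, this would eventually be profitable unless $N_2^j\to\infty$ in all three regions.

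By continuity, the limiting allocation of Company~1 then maximizes $\sum_j\psi^j$. By symmetry we may take it to be $(N^\circ,N^*,0)$. The marginal revenue $R_1/M_1^B$ has a positive limit, while the revenue in $C$ is $o(N_1^C)$ by Eq.~\eqref{eq:flat}. Hence eventually $N_1^C=0$.

Optimality for Company~2 requires $M_2^B=M_2^C$, where $g_1=0$ in $C$. As $x_2\to0$, Eq.~\eqref{eq:M} gives
\[
\frac{Q^BM_2^j}{h_2^j}\to\Gamma^j:=\lim\Big(\frac{Q^B}{q_2^j}+\frac{Q^B}{q_0^j+g_1^j}\Big),\quad j=B,C .
\]
In the limit $q_2=3q_0$, so $\Gamma^C=16/3$. Let $\alpha\in(0,1/9]$ be the limiting share of Company~1 in $B$. Using $g_1\ge3q_1/4$,
\[
\Gamma^B\le\frac4{3(1-\alpha)}+\frac4{1+2\alpha}<\frac{16}3 .
\]
Thus $h_2^B/h_2^C$ has a limit greater than one. Since $h_2=V_2^{1+c}/c$ and $N_2^j-V_2^j$ is bounded, eventually $N_2^B>N_2^C$. By Step~1, Company~1 then gains by moving its suburban fleet from $B$ to $C$. This contradiction proves Theorem~\ref{thm:tight}(i).

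\subsection{Multiplicity below the Monopoly Load}

Take two regions with the same maximum demand $Q$. Region $A$ is the home of Company~1 and $B$ is the home of Company~2. Each company has $(T,f)=(1,f_{\mathrm h})$ at home and $(T,f)=(\varepsilon/4,1)$ in the other region, where $f_{\mathrm h}>5$ and $e^{1-f_{\mathrm h}}\le\varepsilon/4$. Let $u_{\mathrm{PT}}=e^{-1-f_{\mathrm h}}$. Player-specific valuations of this kind are also known to cause multiplicity in Blotto games~\cite{kovenock}. The loads satisfy
\[
\frac Q2\le\bar L_i\le\frac Q2\Big(1+\frac\varepsilon2\Big),\qquad L_i\le Q\Big(e^{1-f_{\mathrm h}}+\frac\varepsilon4\Big)\le\frac{\varepsilon Q}2 .
\]
Set $\Nt_i=(1-\varepsilon/2)Q/2\ge3Q/8$. As $S_i=o(Q)$, all the inequalities in Theorem~\ref{thm:tight}(ii) hold for large $Q$. Theorem~\ref{thm:main}(ii) gives an NE in which both companies serve both regions.

We show that keeping each entire fleet at home is a second NE. A company alone at home has $q=Q/(1+e^x)$. Since $q\le\Nt_i$, its state satisfies $x\ge x_-$ for some $x_->0$ depending only on $\varepsilon$. For large $Q$, $\nu(3)+4Q/(1+e^3)\le3Q/8$, so also $x\le3$.

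Let the company withdraw $\eta>0$ vehicles from home, leading to a state $x'>x$ and demand $q'$. With $b=\min\{1,x'-x\}$,
\begin{gather*}
\nu(x)-\nu(x')\le b\max\{h(x_-),\nu(x_-)\},\\
q-q'\ge bQe^4/(1+e^4)^2 .
\end{gather*}
For large $Q$, uniformly in $x'$, the first difference is at most the second. Therefore
\[
\eta\le\nu(x)-\nu(x')+(1+x)(q-q')\le5(q-q').
\]
The revenue lost at home is at least $f_{\mathrm h}\eta/5>\eta$. The revenue gained in the other region is at most $\eta$, since the fare there is one and $T_iD_i\le\eta$. No deviation is profitable, which proves Theorem~\ref{thm:tight}(ii).

\section{Conclusion}
\label{sec:concl}
Under the shortest-wait steady state, the dispatching game has a pure equilibrium on its full strategy sets once every fleet covers its competitive load and an explicit margin that is sublinear in demand. There is no other pure equilibrium once every fleet covers its monopoly load and the same margin. Both conditions are tight in the worst-case sense of Theorem~\ref{thm:tight}. That theorem also shows that a restricted equilibrium can exist when the unrestricted game has no pure equilibrium.

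The conditions are sufficient, and an individual market may have a unique equilibrium with far smaller fleets. Reducing the constants to the scale of the simulations in~\cite{source} remains open. So do the analysis of mixed equilibria and the joint choice of fares and allocations.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:state}}
\label{app:state}

(a) We use the least-element argument for Z-functions~\cite{tamir}. The set $\mathcal A(\bN)$ contains $(\infty,\dots,\infty)$. It is compact, because $\mathbf F$ is continuous and $\nu(x_i)\le N_i$ keeps $x_i$ away from zero. It is closed under componentwise minima, because $F_i$ is nondecreasing in $x_r$ for $r\ne i$. A maximizer of $Z$ on $\mathcal A(\bN)$ is therefore its least element. If $F_i<N_i$ there, a small increase of $e^{-x_i}$ would preserve all constraints, a contradiction. Monotonicity holds since $\mathcal A(\bN)$ grows with $\bN$.

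(b) Let $\bx\in\Omega$ and $\bx'=\bx(\mathbf F(\bx))\le\bx$. Suppose $\eta=\max_r(x_r-x_r')>0$, attained at $i$. Then $Z(\bx')\le e^\eta Z(\bx)$, so $q_i(\bx')\ge q_i(\bx)$. By convexity of $\nu$,
\[
F_i(\bx')\ge F_i(\bx)+\eta\big(h(x_i)-q_i(\bx)\big)>F_i(\bx),
\]
a contradiction. Hence $\bx'=\bx$.

With $s=-\ln Z$, any variation satisfies $\dd\ln q_r=\dd s-\dd x_r$. Differentiating $N_r=F_r$ gives
\begin{equation}
\label{eq:dN}
\begin{aligned}
\dd N_r&=(h_r-q_r)\big(\omega_r\dd s-(1+\omega_r)\dd x_r\big)\\
&=(h_r-q_r)(\dd q_r/g_r-\dd s).
\end{aligned}
\end{equation}
Also $\dd q_0=g_0\dd s$ and $\sum_{r\ge0}\dd q_r=0$. If $\dd N_r=0$ for all $r\ne i$, then $\dd q_r=g_r\dd s$ for these $r$. Thus $\dd q_i=-G_i\dd s$ and $\dd N_i=M_i\dd q_i$. If $\dd N_i=0$ as well, then $\dd s$, all $\dd q_r$, and all $\dd x_r$ vanish. The Jacobian of $\mathbf F$ is therefore invertible on $\Omega$, and the inverse function theorem completes the proof.

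\subsection{Proof of Lemma~\ref{lem:local}}
\label{app:local}

On $\mathcal B$ we have $t_r+x_r\le\tau$, so Eq.~\eqref{eq:c2} gives
\begin{equation}
\label{eq:small}
q_r\le\frac{h_r}{20},\qquad \omega_r\le\frac{x_r}{19\bar x}\le\frac1{19}.
\end{equation}

(a) The lower bound follows from $M_i\ge(h_i-q_i)/q_i$. For the upper bound, $g_i\ge0.95q_i\ge0.9\sigma Q$ and $G_i\ge q_0\ge\sigma Q$.

(b) Put $k=1+1/c$. Then $\dd x_r=-x_r\dd y_r/k$ and $\dd s=\sum_{r\ge1}(q_r/Q)\dd x_r$. Hence $|\dd x_r|$ and $|\dd s|$ are at most $\bar x\delta/k\le\delta/20$, and $|\dd\ln q_r|\le0.1\delta$ for all $r\ge0$. For $r\ge1$, Eq.~\eqref{eq:small} gives
\begin{align*}
|\dd\ln(h_r-q_r)-\dd y_r|&=\frac{q_r|\dd y_r-\dd\ln q_r|}{h_r-q_r}\le0.06\delta,\\
|\dd\ln\omega_r|&\le\frac{|\dd x_r|}{x_r}+0.1\delta+1.06\delta\le2.16\delta,\\
|\dd\ln g_r|&\le0.1\delta+\frac{\omega_r}{1+\omega_r}\,2.16\delta\le0.21\delta .
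\end{align*}
The last bound also holds for $g_0=q_0$. The quantity $-\dd\ln(1/g_i+1/G_i)$ is a convex combination of $\dd\ln g_0,\dots,\dd\ln g_n$. By Eq.~\eqref{eq:M}, $|\dd\ln M_i-\dd y_i|\le0.27\delta$.

(c) By Eq.~\eqref{eq:small}, $\omega_i|\dd s|\le x_i\delta/(19k)$. If $\dd y_i>\delta/19$, this is less than $-\dd x_i=x_i\dd y_i/k$. Eq.~\eqref{eq:dN} then gives $\dd N_i>0$.

(d) Take $\dd N_i>0$ and $\dd N_r=0$ for $r\ne i$, and let $\delta=\max_r|\dd y_r|>0$. Apply (c) to this variation and to its negative. This gives $|\dd y_r|\le\delta/19$ for $r\ne i$ and $\dd y_i\ge-\delta/19$, so $\dd y_i=\delta$. By (b), $\dd\ln M_i\ge2\delta/3>0$. Since $\partial q_i/\partial N_i=1/M_i$, the claim follows.

\begin{thebibliography}{99}
\bibitem{castillo} J. C. Castillo, D. Knoepfle, and G. Weyl, ``Surge pricing solves the wild goose chase,'' in \emph{Proc. ACM Conf. Economics and Computation}, 2017, pp. 241--242.
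\bibitem{xu} Z. Xu, Y. Yin, and J. Ye, ``On the supply curve of ride-hailing systems,'' \emph{Transportation Research Part B}, vol. 132, pp. 29--43, 2020.
\bibitem{blotto} M. Maljkovic, G. Nilsson, and N. Geroliminis, ``A Blotto game approach to ride-hailing markets with electric vehicles,'' arXiv:2403.16755, 2024.
\bibitem{lossy} M. Maljkovic, G. Nilsson, and N. Geroliminis, ``Resource-splitting games with Tullock-based lossy contests,'' arXiv:2507.13853, 2025.
\bibitem{sheldon} M. Sheldon, D. Paccagnan, and G. Casale, ``Competitive analysis of vehicle-sharing systems with Cournot queueing games,'' preprint, 2024.
\bibitem{ghosh} A. Ghosh and R. Berry, ``Competition among ride service providers with autonomous vehicles,'' arXiv:2103.08051, 2021.
\bibitem{heart} R. Chen and N. Geroliminis, ``Static equilibrium of vehicle dispatching in multi-regional ride-hailing markets,'' short paper, hEART, 2025.
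\bibitem{source} R. Chen and N. Geroliminis, ``Strategic dispatching equilibrium under competition in multi-regional ride-hailing markets,'' arXiv:2609.09493, 2026.
\bibitem{besbes} O. Besbes, F. Castro, and I. Lobel, ``Spatial capacity planning,'' \emph{Operations Research}, vol. 70, no. 2, 2022.
\bibitem{rosen} J. B. Rosen, ``Existence and uniqueness of equilibrium points for concave $n$-person games,'' \emph{Econometrica}, vol. 33, pp. 520--534, 1965.
\bibitem{everett} H. Everett, ``Generalized Lagrange multiplier method for solving problems of optimum allocation of resources,'' \emph{Operations Research}, vol. 11, pp. 399--417, 1963.
\bibitem{gabay} D. Gabay and H. Moulin, ``On the uniqueness and stability of Nash-equilibria in noncooperative games,'' in \emph{Applied Stochastic Control in Econometrics and Management Science}. North-Holland, 1980.
\bibitem{dixit} A. Dixit, ``Strategic behavior in contests,'' \emph{American Economic Review}, vol. 77, pp. 891--898, 1987.
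\bibitem{kovenock} D. Kovenock and B. Roberson, ``Generalizations of the General Lotto and Colonel Blotto games,'' CESifo Working Paper 5291, 2015.
\bibitem{tamir} A. Tamir, ``Minimality and complementarity properties associated with Z-functions and M-functions,'' \emph{Mathematical Programming}, vol. 7, pp. 17--31, 1974.
\end{thebibliography}

\end{document}
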